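\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\subopt}{\mathrm{SubOpt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\AC}{\mathrm{AC}}

\title{A Corrupted Source Costs One Corrupted Sample:\\ Efficient Offline Reinforcement Learning from Untrusted Sources}
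\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning in a linear MDP of dimension $d$ and horizon $H$, when $N$ transitions are pooled from equally large sources and an adversary controls $k$ of the sources. If these are at most $49\%$ of all sources, we give a polynomial-time algorithm with optimality gap $O(H^2\sqrt{\kappa(k+k_0)/N})$ against every policy with coverage coefficient $\kappa$, where $k_0$ is polynomial in $d$ and in logarithmic terms. The term in $k$ is minimax optimal up to a constant. Thus $k$ corrupted sources do no more worst-case damage than $k$ corrupted transitions, however much data they supply. In particular, a constant fraction of corruption can be tolerated with far fewer than $d$ transitions per source. No hypercontractivity or conditioning of the features is assumed, and the result appears to be new already for linear regression. When only an $\alpha$ fraction of the sources is honest, a second polynomial-time algorithm finds $O(1/\alpha)$ policies of which one is near-optimal, with a batch size that depends on $d$ only logarithmically.
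\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) turns a log of past experience into a policy, so anyone who can write to the log can attack the policy. \citet{zhang2021} studied this threat by letting an adversary rewrite an $\epsilon$ fraction of the transitions of a $d$-dimensional linear MDP. Given a robust regression oracle, their algorithm loses about $H^2d\sqrt{\bar\kappa\epsilon}$ against a policy with relative condition number $\bar\kappa$. They also proved that a gap of $\Omega(Hd\epsilon)$ to the optimal policy is unavoidable. Later work treats general function classes \citep{ye2023} and sparse models \citep{tran2026}. All of these guarantees deteriorate with the total amount of corrupted data. This is inherent in the model, since the attacker can spend its whole budget on the rare transitions that matter.

Logs usually carry one more piece of information: which account, vehicle or clinic produced each transition. An attacker who opens accounts or takes over devices may own a large part of the data, but its contributions come in labelled batches. \citet{chen2023} analyzed such Byzantine sources in tabular MDPs. Against $k$ corrupted sources, their estimate at a state-action pair is informative only if at least $2k+1$ sources have visited that pair. When a constant fraction of the sources is corrupted, batches must therefore grow with the number of relevant states. Aggregating models fitted to each source has the same drawback. The difficult regime is that of many small sources, each far too small to fit a model.

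Robust statistics studies this regime as learning from untrusted batches. Efficient algorithms are known for discrete distributions \citep{qiao2018,chen2020,jain2020}. For linear regression, the efficient algorithms of \citet{das2023} and \citet{diakonikolas2025} assume that higher moments of the covariates are controlled by their variance. RL features need not satisfy this: one-hot features already have kurtosis of order $d$. Median-of-means tournaments tolerate corrupted blocks \citep{lecue2020} and suggest what rate to hope for, but they require solving nonconvex min-max problems. This leaves the following question.

\begin{center}
\emph{Can an efficient learner withstand a constant fraction, or even a majority, of corrupted data in a high-dimensional MDP, if it knows which small source each transition came from?}
\end{center}

We show that it can. Suppose there are $m$ sources with $n$ transitions each, and let $N=mn$.
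\begin{enumerate}[leftmargin=*]
\item Against $k$ corrupted sources, every learner can be forced to lose $\Omega(\min\{H,H^2\sqrt{\kappa k/N}\})$, where $\kappa$ measures coverage (Theorem~\ref{thm:lower}).
\item For $k\le0.49m$, a polynomial-time algorithm loses $O(H^2\sqrt{\kappa(k+k_0)/N})$ under single-policy coverage, for every $m$ and $n$ (Theorem~\ref{thm:main}). The dimension appears only in the additive quantity $k_0=\tilde O(d^8)$, which we have not optimized. The same method gives robust linear regression from batches with arbitrary bounded covariates (Corollary~\ref{cor:regression}).
\item If only $\alpha m\ge k_0$ sources are honest, a polynomial-time algorithm returns a list of $O(1/\alpha)$ policies, one of which loses $\tilde O(\alpha^{-1}H^2\sqrt{\kappa/n})$ (Theorem~\ref{thm:list}). To our knowledge, this is the first guarantee for offline RL with function approximation when most of the data is adversarial. It also handles honest sources that follow several different behavior distributions (Corollary~\ref{cor:groups}).
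\end{enumerate}

Both algorithms compare the variance \emph{between} sources with the second moment \emph{within} them. This comparison needs no moment assumption, and it can be checked on a whole linear space of statistics by one eigenvalue computation. Applying it to the curvature of the regression loss, as well as to its gradient, gives the optimal rate.

Several components come from earlier work. \citet{jain2020} detect corrupted batches by comparing their covariance with the multinomial covariance. Our actor-critic follows \citet{zanette2021} and \citet{xie2021}. Fitting a model and then checking it spectrally is the scheme of \citet{sever2019}, and our comparison of means is the resilience argument of \citet{steinhardt2018}. We also use pair variables \citep{sherali1990}, the round-or-cut method \citep{carr2000}, cluster splitting \citep{multifilter2020}, and the random threshold from the proof of Cheeger's inequality \citep{alon1986}.

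\section{Preliminaries}

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. The symbols $C_0,\dots,C_4$ denote sufficiently large absolute constants.

\paragraph{Environment.}
The MDP has states $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, horizon $H$, a known initial state $s_1$, and rewards in $[0,1]$. The expected total reward of a policy $\pi$ is $J(\pi)$, and $\subopt(\pi,\tilde\pi)=J(\tilde\pi)-J(\pi)$. The learner may return a mixture, which draws one policy at the start of the episode. We rescale rewards inside the Bellman operator,
\[
(\Bb V)(s,a)=\E[\,r/H+V(s')\mid s,a\,],
\]
so that value functions lie in $[0,1]$. The quantities $J$ and $\subopt$ are not rescaled.

\begin{assumption}[Linear MDP; \citealp{jin2020}]\label{ass:linear}
The learner knows a map $\phi:\cS\times\cA\to\R^d$ with $\|\phi\|\le1$. For an unknown vector $\theta$ and an unknown vector $\mu$ of signed measures,
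\[
\E[r\mid s,a]=\phi(s,a)^\top\theta,\qquad P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot).
\]
Moreover $\|\theta\|\le\sqrt d$, and $\|\int V\,d\mu\|\le\sqrt d$ for every measurable $V:\cS\to[-1,1]$.
\end{assumption}

Hence for bounded $V$ we have $\Bb V=\phi^\top w_V$, with $\|w_V\|\le(1+\|V\|_\infty)\sqrt d$.

\paragraph{Clean data collection.}
Each source $b\in[m]$ draws a batch of $n$ tuples $z=(s,a,r,s')$. All $N=mn$ tuples are independent. The pair $(s,a)$ follows an unknown distribution $\nu$, and $(r,s')$ is drawn from the MDP. Let $\Sigma=\E_\nu[\phi\phi^\top]$, which may be singular. The \emph{coverage coefficient} of a comparator $\tilde\pi$ is
\[
\kappa(\tilde\pi)=\frac1H\sum_{h=1}^H\kappa_h,\qquad
\kappa_h=\sup_{v\in\R^d}\frac{\big(\E^{\tilde\pi}[\phi(s_h,a_h)]^\top v\big)^2}{v^\top\Sigma v},
\]
with $0/0=0$. Taking $v=\mu(\cS)$ shows that $\kappa\ge1$. If the state-action distribution of $\tilde\pi$ has density at most $C$ with respect to $\nu$ at every step, then $\kappa\le C$. The relative condition number of \citet{zhang2021} is the least $\bar\kappa$ with $\frac1H\sum_h\E^{\tilde\pi}[\phi\phi^\top(s_h,a_h)]\preceq\bar\kappa\Sigma$. Bounding each summand, or taking a trace, gives $\kappa\le\min\{H,d\}\,\bar\kappa$.

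\paragraph{Contamination model.}
\begin{assumption}[Corrupted sources]\label{ass:sources}
The adversary selects at most $k$ sources, independently of the clean data. It then sees all the clean data and replaces each selected batch by $n$ arbitrary tuples in $\cS\times\cA\times[0,1]\times\cS$. The learner receives the $m$ batches and the bound $k$.
\end{assumption}

Put $\epsilon=k/m$ and $g=m-k$. For the analysis, let $G$ consist of the first $g$ sources that were not selected. For a failure probability $\delta$, define
\[
\Gamma=\big\lceil C_0\big(d^2\log(dN|\cA|)+\log(1/\delta)\big)\big\rceil,\qquad
k_0=d^2\Gamma^3,\qquad \rho_0=\frac{k_0}{gn}.
\]
For a function $\psi$ of a tuple, $\E\psi$ is its mean under the clean distribution and $\hE_b\psi$ is its average over the batch reported by source $b$. For a probability vector $p$ on $[m]$, let
\[
\hE_p\psi=\sum_bp_b\hE_b\psi,\qquad \Var_p(\psi)=\sum_bp_b\big(\hE_b\psi-\hE_p\psi\big)^2 .
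\]
A set used in place of $p$ stands for the uniform weights on that set.

\section{Algorithms and Main Results}

Our algorithms search for source weights on which an ordinary pessimistic actor-critic can be trusted. We first describe that subroutine.

For $\omega\in\R^d$, let $\pi_\omega(a\mid s)\propto\exp(\phi(s,a)^\top\omega)$ and $\phi_\omega(s)=\sum_a\pi_\omega(a\mid s)\phi(s,a)$. Let $\cW$ be the set of vectors $w$ with $\|w\|\le3\sqrt d$ such that
\[
|\phi(s,a)^\top w|\le2\quad\text{and}\quad\max_{a'}|\phi(s',a')^\top w|\le2
\qquad\text{for every reported tuple }(s,a,r,s').
\]
Given actor parameters $\omega_{1:H}$ and critic parameters $w_{1:H}$, with $\omega_{H+1}=w_{H+1}=0$, define
\[
f_v(z)=\phi(s,a)^\top v,\qquad e_h(z)=\phi(s,a)^\top w_h-r/H-\phi_{\omega_{h+1}}(s')^\top w_{h+1}.
\]
The critic solves
\begin{equation}\label{eq:critic}
\min_{w_1,\dots,w_H\in\cW}\ \phi_{\omega_1}(s_1)^\top w_1
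\quad\text{subject to}\quad
\max_{v\in3\cW}\hE_p\big[2f_ve_h-f_v^2\big]\le C_2\rho\quad\text{for all }h\in[H].
\end{equation}
This program is convex, because each constraint is a maximum of affine functions of $w_{1:H}$. Evaluating a constraint is a concave quadratic maximization.

\begin{algorithm}[H]
\caption{Weighted actor-critic $\AC(p,\rho)$}\label{alg:ac}
\begin{algorithmic}[1]
\STATE Set $T=\lceil18dN\log|\cA|\rceil$, $\eta=\sqrt{2\log|\cA|/(9dT)}$, and $\omega^1_h=0$ for all $h$.
\FOR{$t=1,\dots,T$}
\STATE Let $w^t_{1:H}$ solve \eqref{eq:critic} for $\omega^t_{1:H}$. If the program is infeasible, set $w^t_{1:H}=0$.
\STATE Set $\omega_h^{t+1}=\omega_h^t+\eta w_h^t$ for all $h\in[H]$.
\ENDFOR
\STATE Output the uniform mixture $\hat\pi$ of the policies $\pi^t=(\pi_{\omega_h^t})_{h\le H}$, and the estimate $\hat J=\frac HT\sum_t\phi_{\omega_1^t}(s_1)^\top w_1^t$.
\end{algorithmic}
\end{algorithm}

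The \emph{tests of a run} of $\AC$ are the functions
\begin{equation}\label{eq:tests}
\psi(z)=\Big\langle u,\ \phi(s,a)\otimes\big(\phi(s,a),\,r,\,\phi_\omega(s')\big)\Big\rangle,\qquad\|u\|\le81d,
\end{equation}
where $\omega$ ranges over the actor parameters of that run. We call $p$ \emph{$\rho$-faithful} for $\psi$ if
\begin{equation}\label{eq:faithful}
\big(\hE_p\psi-\E\psi\big)^2\le\rho\,\big(\hE_p\psi^2+\hE_G\psi^2+\rho\big).
\end{equation}
Corrupting a $\rho$ fraction of individual tuples would cause an error of this form. Below, $\cE$ is the high-probability event of Lemma~\ref{lem:conc}, which concerns only the batches in $G$.

\begin{lemma}[Faithful weights suffice]\label{lem:ac}
Suppose $\cE$ holds, $\rho\ge\rho_0$, and $p$ is $\rho$-faithful for all tests of the run $\AC(p,\rho)$. Then for an absolute constant $C$ and every comparator $\tilde\pi$,
\[
J(\tilde\pi)-CH^2\sqrt{\kappa(\tilde\pi)\rho}\ \le\ \hat J\ \le\ J(\hat\pi).
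\]
\end{lemma}

Running times count arithmetic operations and evaluations of $\phi$. We treat convex programs and eigenvalue problems as solved exactly. Each use has inverse-polynomial slack, so standard approximate solvers suffice.

\subsection{Minimax Lower Bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $H\ge2$, $d\ge6$, $\kappa\ge12$, $n\ge1$ and $1\le k\le m$. For every learner there is an instance satisfying Assumptions~\ref{ass:linear} and~\ref{ass:sources}, in which every policy has coverage coefficient at most $\kappa$, such that with probability at least $1/4$,
\[
\subopt(\hat\pi,\pi^*)\gtrsim\min\Big\{H,\ H^2\sqrt{\kappa k/N}\Big\},
\]
where $\pi^*$ is an optimal policy.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. All information about the best action is carried by about $k$ transitions. The corrupted sources imitate honest ones while supplying equally strong evidence for the opposite action. The next result shows that, in the minimax sense, the adversary gains nothing from the rest of its $kn$ transitions.

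\subsection{Robust Learning with an Honest Majority}

We optimize over weights on \emph{pairs} of sources. Let $\cP$ be the polytope of symmetric $m\times m$ matrices $W$ such that, with $x_b=\frac1g\sum_cW_{bc}$,
\[
0\le W_{bc}\le x_b\le1\quad\text{for all }b,c,\qquad\sum_bx_b=g.
\]
It contains $W^*=\mathbf 1_G\mathbf 1_G^\top$. For a test $\psi$, define the matrix
\[
E^\psi_{bc}=\frac1{g^2}\Big[\big(\hE_b\psi-\hE_c\psi\big)^2-\frac{C_1}n\big(\hE_b\psi^2+\hE_c\psi^2\big)\Big].
\]
Its entries measure disagreement between two sources in excess of sampling noise. For fixed $\omega$ and $W$, the number $\langle E^\psi,W\rangle$ is a quadratic form in the vector $u$ of \eqref{eq:tests}. It can therefore be maximized by an eigenvector computation.

\begin{algorithm}[H]
\caption{Reweight and check}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\rho=C_3(k+k_0)/((1-2\epsilon)^2N)$ and $\tau=C_1\rho_0/n$. Choose any $W\in\cP$.
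\LOOP
\STATE Run $\AC(x/g,\rho)$. Let $\psi$ maximize $\langle E^\psi,W\rangle$ over the tests of this run.
\STATE If $\langle E^\psi,W\rangle\le2\tau$, return the policy of this run.
\STATE Replace $W$ by the Euclidean projection of $W-\tau E^\psi/\|E^\psi\|_F^2$ onto $\cP$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

If $m<2\Gamma^2$, we first cut each batch into $\lceil2\Gamma^2/m\rceil$ equal pieces, discarding remainders, and treat the pieces as sources.

\begin{theorem}[Honest majority]\label{thm:main}
Suppose Assumptions~\ref{ass:linear} and~\ref{ass:sources} hold with $\epsilon=k/m<1/2$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} stops in time $\poly(N,d,H,|\cA|,\log(1/\delta))$ and returns $\hat\pi$ such that, simultaneously for all comparators $\tilde\pi$,
\[
\subopt(\hat\pi,\tilde\pi)\lesssim\frac{H^2}{1-2\epsilon}\sqrt{\frac{\kappa(\tilde\pi)\,(k+k_0)}{N}} .
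\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, has two parts. Every failed check moves $W$ closer to $W^*$. Every matrix in $\cP$ defines a rapidly mixing Markov chain on the sources, so a passed check bounds the variance between sources, and this implies faithfulness.

\begin{remark}[Optimal batch size]
For $k_0\le k\le0.49m$, Theorems~\ref{thm:lower} and~\ref{thm:main} give the minimax gap
\[
\Theta\Big(\min\big\{H,\ H^2\sqrt{\kappa\epsilon/n}\big\}\Big),
\]
and it is attained in polynomial time. At constant $\epsilon$, a gap of $\gamma\ll H$ is achievable exactly when $n\gtrsim\kappa H^4/\gamma^2$. For a given coverage coefficient, the dimension affects how many sources are needed, but not how large they must be.
\end{remark}

\begin{remark}[Why the curvature is tested]
Let $D$ be the squared error of a regression step. Testing only gradients leads to an inequality of the form $D\lesssim\sqrt{(\epsilon/n)(D+\hat D)}$, where $\hat D$ is the squared error on the retained data. Corrupted sources can inflate $\hat D$ to $D+\epsilon$, so this argument gives only $D\lesssim\epsilon/\sqrt n$. The tests $f_v^2$ force $\hat D\lesssim D+\epsilon/n$, which gives $D\lesssim\epsilon/n$. Independence within a batch is what lets honest sources pass these tests. By contrast, for misspecified autoregressive models over sequences of $n$ dependent tokens, efficient proper learners must lose a factor of order $\sqrt n$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep{jiang2026}.
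\end{remark}

\begin{corollary}[Regression without hypercontractivity]\label{cor:regression}
Let $\mathcal X$ be a subset of the unit ball of $\R^d$. Suppose the clean samples $(X,Y)\in\mathcal X\times[-1,1]$ are i.i.d.\ with $\E[Y\mid X]=X^\top w^*$, where $\|w^*\|\le\sqrt d$ and $|x^\top w^*|\le1$ on $\mathcal X$. Let $k\le0.49m$ batches be replaced by arbitrary points of $\mathcal X\times[-1,1]$, as in Assumption~\ref{ass:sources}. Then a polynomial-time algorithm finds $\hat w$ with
\[
\E\big(X^\top(\hat w-w^*)\big)^2\lesssim(k+k_0)/N
\]
with probability at least $1-\delta$. Here $k_0$ is computed with $|\cA|=2$.
\end{corollary}

\subsection{Robust Learning without an Honest Majority}

Now let $\alpha=g/m$ be arbitrary. The adversary can simulate about $1/\alpha$ different MDPs, each as well supported as the true one. As in list-decodable learning \citep{charikar2017}, we therefore ask for a short list of policies. Set
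\[
\ell=\log_2(4/\alpha),\qquad\Lambda=\frac{C_4\,\ell^2\log(2m)}\alpha,\qquad\rho=\frac{C_3\Lambda}{\alpha n}.
\]

\begin{algorithm}[H]
\caption{Split and check}\label{alg:list}
\begin{algorithmic}[1]
\STATE Start with the single cluster $[m]$.
\WHILE{some cluster $\cC$ with $|\cC|\ge g/2$ has not been accepted}
\STATE Run $\AC(\cC,\rho)$.
\IF{$\Var_\cC(\psi)\le\frac\Lambda n(\hE_\cC\psi^2+\rho_0)$ for all tests $\psi$ of the run}
\STATE Accept $\cC$ and record $(\hat\pi,\hat J)$.
\ELSE
\STATE Take a violating $\psi$ and a source $b_0\in\cC$ with a median value of $\hE_b\psi$.
\STATE For $b\in\cC$, set $t_b=\hE_b\psi-\hE_{b_0}\psi$ and $y_b=t_b|t_b|$.
\STATE Draw $y$ uniformly from $(\min_by_b,\max_by_b)$. Split $\cC$ into $\{y_b\le y\}$ and $\{y_b>y\}$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The check in line 4 is again one eigenvalue computation per actor parameter.

\begin{theorem}[Honest minority]\label{thm:list}
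Suppose Assumptions~\ref{ass:linear} and~\ref{ass:sources} hold with $g=\alpha m\ge k_0$. Run Algorithm~\ref{alg:list} independently $\lceil\log_2(2/\delta)\rceil$ times. Each run takes polynomial time and records at most $2/\alpha$ policies. With probability at least $1-\delta$, some recorded policy $\hat\pi$ satisfies, for all comparators $\tilde\pi$,
\begin{equation}\label{eq:list}
\subopt(\hat\pi,\tilde\pi)\lesssim\frac{H^2\log(4/\alpha)}\alpha\sqrt{\frac{\kappa(\tilde\pi)\log(2m)}n}.
\end{equation}
\end{theorem}

\begin{remark}[Choosing from the list]
By Hoeffding's inequality, $\tilde O(H^2/(\alpha\gamma^2))$ trusted episodes identify a policy within $\gamma$ of the best one on the list. This number does not depend on $d$.
\end{remark}

If the adversary is too small to dominate a cluster, pessimism makes the choice without any trusted episodes. This allows honest sources to differ from one another.

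\begin{corollary}[Several behavior distributions]\label{cor:groups}
Suppose the honest sources interact with the same linear MDP and form unknown groups $G_1,G_2,\dots$, fixed independently of the data. Group $j$ samples from its own distribution $\nu_j$ and has at least $g=\alpha m\ge k_0$ members. Suppose at most $g/4$ sources are corrupted. Run the procedure of Theorem~\ref{thm:list} with this $g$, and return the recorded policy with the largest $\hat J$. For each $j$, with probability at least $1-\delta$, this policy satisfies \eqref{eq:list} with $\kappa$ computed under $\nu_j$.
\end{corollary}

\section{Discussions and Conclusion}

Source labels reduce the effective corruption level of offline RL from $\epsilon$ to $\epsilon/n$. In linear MDPs the whole of this gain is available in polynomial time, and learning remains possible when most sources are malicious. Our results leave several questions open.
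\begin{enumerate}[leftmargin=*]
\item We do not claim that $k_0$ is optimal, or that the dependence on $\alpha$ in Theorem~\ref{thm:list} is. For regression with hypercontractive covariates, \citet{das2023} obtain $\alpha^{-1/2}$ in place of our $\alpha^{-1}$.
\item The corrupted sources are chosen before the data is drawn, and rewards are bounded. \citet{zhang2021} allow adaptive choices and sub-Gaussian rewards. Does the same rate hold in that generality?
\item Corollary~\ref{cor:groups} needs large groups of identically distributed sources. The efficient rate when every source has its own behavior policy is unknown.
\item Our checks are efficient because the tests form linear spaces. Nonlinear critics would require a different way to find a violated test.
\end{enumerate}

\appendix

\section{Basics}

Every actor parameter in Algorithm~\ref{alg:ac} has norm at most $R=\sqrt{2T\log|\cA|}$. For $\|w\|\le3\sqrt d$, define the \emph{overshoot}
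\[
o_{\omega,w}(z)=\phi_\omega(s')^\top w-\mathrm{clip}_{[-2,2]}\big(\phi_\omega(s')^\top w\big).
\]
Let $\Psi$ contain all functions \eqref{eq:tests} and all overshoots with $\|\omega\|\le R$. This class does not depend on the data, and its members are bounded by $U=141d$.

\begin{lemma}[Honest batches]\label{lem:conc}
Suppose $g\ge\Gamma^2$. There is an event $\cE$ of probability at least $1-\delta/(4m)$ on which, for all $\psi\in\Psi$:
\begin{enumerate}[label=(\alph*)]
\item $(\hE_G\psi-\E\psi)^2\lesssim\rho_0(\E\psi^2+\rho_0)$;
\item $\E\psi^2\lesssim\hE_G\psi^2+\rho_0$;
\item $\Var_G(\psi)\lesssim(\E\psi^2+\rho_0)/n$;
\item for every $S\subseteq G$ with $|S|\ge\Gamma^2$,
\[
\sum_{b,c\in S}\big(\hE_b\psi-\hE_c\psi\big)^2\lesssim\frac{|S|}n\Big(\log(2m)\sum_{b\in S}\hE_b\psi^2+g\rho_0\Big).
\]
\end{enumerate}
By (b), we may replace $\E\psi^2$ by $\hE_G\psi^2$ in (a) and (c).
\end{lemma}

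\begin{proof}
Condition on $G$. Its batches are i.i.d.\ by Assumption~\ref{ass:sources}. Fix $\psi$ and put $\sigma^2=\E\psi^2$. We first prove the claims for this $\psi$, with failure probability $O(ge^{-\Gamma})$.

Lemma~\ref{lem:bernstein}, applied to $\psi$ and to $\psi^2$, shows that an average $\hE$ over $j$ clean tuples satisfies
\begin{equation}\label{eq:bern}
(\hE\psi-\E\psi)^2\lesssim\frac{\sigma^2\Gamma}j+\frac{U^2\Gamma^2}{j^2},
\qquad\sigma^2\lesssim\hE\psi^2+\frac{U^2\Gamma}j,
\end{equation}
except with probability $4e^{-\Gamma}$. Taking $j=gn$ gives (a) and (b). We also apply \eqref{eq:bern} to each batch in $G$. In particular,
\[
Y_b:=(\hE_b\psi-\E\psi)^2\le M:=C\big(\sigma^2\Gamma/n+U^2\Gamma^2/n^2\big)\qquad\text{for all }b\in G.
\]

For (c), note that $\E Y_b\le\sigma^2/n$. Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(\min\{Y_b/M,1\})\le\exp(2\sigma^2/(nM))$. Markov's inequality gives $\sum_{b\in G}\min\{Y_b,M\}\le2g\sigma^2/n+M\Gamma$, except with probability $e^{-\Gamma}$. Dividing by $g\ge\Gamma^2$ proves (c).

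For (d), put $\lambda=4\log(6m^2)$. Call a pair $\{b,c\}\subseteq G$ \emph{exceptional} if
\[
(\hE_b\psi-\hE_c\psi)^2>\tfrac\lambda n\big(\hE_b\psi^2+\hE_c\psi^2\big).
\]
The $n$ differences $\psi(z_{bi})-\psi(z_{ci})$ are independent and symmetric. Their squares sum to at most $2n(\hE_b\psi^2+\hE_c\psi^2)$. Conditioning on their absolute values and applying Hoeffding's inequality to their signs shows that a pair is exceptional with probability at most $2e^{-\lambda/4}=1/(3m^2)$. Disjoint pairs are independent, so $\Gamma$ disjoint exceptional pairs exist with probability at most $3^{-\Gamma}$. Otherwise the endpoints of a maximal matching form a set of at most $2\Gamma$ sources that meets every exceptional pair.

Now fix any $S$ as in (d). Its non-exceptional pairs contribute at most $(2\lambda|S|/n)\sum_{b\in S}\hE_b\psi^2$. It has at most $4\Gamma|S|$ ordered exceptional pairs, each contributing at most $4M$. Averaging the second bound in \eqref{eq:bern} over the batches of $S$ gives
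\[
\Gamma M\lesssim\frac{\Gamma^2}{n|S|}\sum_{b\in S}\hE_b\psi^2+\frac{U^2\Gamma^3}{n^2}
\lesssim\frac1n\Big(\sum_{b\in S}\hE_b\psi^2+g\rho_0\Big).
\]
This proves (d).

It remains to make the bounds uniform. The map $\omega\mapsto\phi_\omega(s)$ is $1$-Lipschitz, since its Jacobian is the covariance of vectors in the unit ball. Thus $\Psi$ has a sup-norm net of radius $1/N$ and log-cardinality $O(d^2\log(dN|\cA|))$. For large $C_0$, a union bound over the net gives the stated probability. Passing to the nearest net point changes every mean and every root mean square by at most $1/N$. These changes affect only the constants, because $1/N\le\rho_0$ and $\log(2m)/N^2\le\rho_0/n$.
\end{proof}

\begin{lemma}[Small variance implies faithfulness]\label{lem:overlap}
Suppose $\cE$ holds. Let $p$ and $q$ be probability vectors with $p\ge\beta q$ and $\mathbf 1_G/g\ge\beta'q$ entrywise, where $\beta,\beta'\in(0,1]$. If $\psi\in\Psi$ satisfies $\Var_p(\psi)\le\frac Kn(\hE_p\psi^2+\rho_0)$, then $p$ is $\rho$-faithful for $\psi$ whenever
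\[
\rho\ge C\Big(\frac{(1/\beta-1)K+(1/\beta'-1)}n+\rho_0\Big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We have $\sum_bq_b^2/p_b-1\le1/\beta-1$, where the sum runs over the support of $p$. By Cauchy--Schwarz, $(\hE_q\psi-\hE_p\psi)^2\le(1/\beta-1)\Var_p(\psi)$. Likewise $(\hE_q\psi-\hE_G\psi)^2\le(1/\beta'-1)\Var_G(\psi)$. Combine these with Lemma~\ref{lem:conc}(a)--(c) and the triangle inequality.
\end{proof}

\section{Proof of the Minimax Lower Bound}\label{app:lower}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let $q=k/(4N)\le1/4$ and $\zeta=\min\{\sqrt{\kappa q/8},\,1/(4H)\}$. There are four states, named live, dead, idle and probe, and two actions $a=\pm1$. The initial state is live. The features, padded with zeros to dimension $d$, are
\[
\phi(\text{live},a)=(1-\zeta,\zeta,a\zeta),\quad
\phi_{\rm idle}=(1,0,0),\quad\phi_{\rm dead}=(0,1,0),\quad\phi_{\rm probe}=(\tfrac12,\tfrac12,\tfrac12).
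\]
The reward is deterministic and equals the first coordinate. For a sign $\xi$, let
\[
\mu=\big(\mathbf e_{\rm live},\ \mathbf e_{\rm dead},\ \xi(\mathbf e_{\rm live}-\mathbf e_{\rm dead})\big),
\]
where $\mathbf e_s$ is the point mass at $s$. This defines a valid transition kernel, and $\|\int V\,d\mu\|^2\le6$ when $|V|\le1$. At the live state, action $\xi$ is safe, while action $-\xi$ leads to the absorbing dead state with probability $2\zeta$.

\emph{Coverage.} Let $\nu$ put mass $q$ on probe and mass $(1-q)/2$ on each of idle and dead. We have
\[
\phi(\text{live},a)=(1-\zeta-a\zeta)\phi_{\rm idle}+(\zeta-a\zeta)\phi_{\rm dead}+2a\zeta\,\phi_{\rm probe}.
\]
By Cauchy--Schwarz, $(\phi(\text{live},a)^\top v)^2\le(16/3+4\zeta^2/q)\,v^\top\Sigma v\le\kappa\,v^\top\Sigma v$. The same bound holds for $\phi_{\rm dead}$. No other state is reachable, so every policy has coverage coefficient at most $\kappa$.

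\emph{No policy is good for both signs.} Fix a policy. Let $p_h$ be its probability of playing $+1$ at step $h$ when it is shown only live states. Every action sequence survives with probability at least $(1-2\zeta)^H\ge1/2$. So the probability of dying at step $h$ is at least $\zeta p_h$ if $\xi=-1$, and at least $\zeta(1-p_h)$ if $\xi=+1$. Such a death costs $(1-\zeta)(H-h)$. The two optimality gaps therefore sum to at least $\zeta(1-\zeta)H(H-1)/2\ge3\zeta H^2/16$.

\emph{Indistinguishability.} Let $P_\xi$ be the law of a clean batch. Only probe tuples depend on $\xi$, so $\mathrm{TV}(P_+,P_-)\le nq=\epsilon/4$. The probability distribution $\bar P\propto\max\{P_+,P_-\}$ thus satisfies $\bar P\ge(1-\epsilon/4)P_\xi$. Write $\bar P=(1-\epsilon/4)P_\xi+(\epsilon/4)Q_\xi$.

The adversary marks each source independently with probability $\epsilon/4$. If at most $k$ are marked, it redraws their batches from $Q_\xi$. Otherwise it does nothing, which happens with probability at most $1/4$ by Markov's inequality. Under either sign, the law of the data is within total variation $1/4$ of $\bar P^{\otimes m}$. Under $\bar P^{\otimes m}$, there is a sign for which the learner's gap is at least $3\zeta H^2/32$ with probability at least $1/2$. Under the actual law for that sign, the probability is at least $1/4$.
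\end{proof}

\section{Proof of Upper Bounds}\label{app:upper}

\begin{proof}[\bf Proof of Lemma~\ref{lem:ac}]
In Steps 1--3 we fix an iteration and omit its index.

\emph{Step 1: the empirical constraint is accurate.} Fix $w_{1:H}\in\cW^H$ and $v\in3\cW$, and write $f=f_v$. Both $f^2$ and $fe_h$ are tests of the run. Their coefficient vectors are $v\otimes(v,0,0)$ and $v\otimes(w_h,-1/H,-w_{h+1})$, which have norm at most $81d$. On every reported tuple, $|f|\le6$ and $|e_h|\le5$.

Put $D=\E f^2$, $D_G=\hE_Gf^2$ and $D_p=\hE_pf^2$. Lemma~\ref{lem:conc}(a),(b) and faithfulness, applied to $f^2$, give
\[
(D_G-D)^2\lesssim\rho(D_G+\rho),\qquad(D_p-D)^2\lesssim\rho(D_p+D_G+\rho).
\]
By the AM--GM inequality, first $D_G\lesssim D+\rho$ and then $D_p\lesssim D+\rho$. Faithfulness now bounds both $|D_p-D|$ and $|\hE_p[fe_h]-\E[fe_h]|$ by a constant times $\sqrt{\rho(D+\rho)}$. Hence, for an absolute constant $C'$,
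\begin{equation}\label{eq:accurate}
\Big|\hE_p[2fe_h-f^2]-\big(2\E[fe_h]-D\big)\Big|\le D/4+C'\rho .
\end{equation}
We choose $C_2=2C'$.

\emph{Step 2: pessimism.} Let $w_h^\pi$ represent the rescaled action values of the current policy $\pi$. These values lie in $[0,1]$ on all of $\cS\times\cA$, including at corrupted tuples, and $\|w_h^\pi\|\le2\sqrt d$. So $w_h^\pi\in\cW$. For these parameters the Bellman equation gives $\E[fe_h]=0$, and \eqref{eq:accurate} shows that they satisfy the constraints of \eqref{eq:critic} with slack $C'\rho$. The program is therefore feasible and has value at most $J(\pi)/H$. Averaging over iterations gives $\hat J\le J(\hat\pi)$.

\emph{Step 3: Bellman error.} Let $w_{1:H}$ be feasible and put $\hat V_h(s)=\phi_{\omega_h}(s)^\top w_h$. Let $V=\mathrm{clip}_{[-2,2]}(\hat V_{h+1})$ and $o(z)=\hat V_{h+1}(s')-V(s')$. The overshoot $o$ vanishes on all reported tuples, so Lemma~\ref{lem:conc}(b) gives $\E o^2\lesssim\rho$.

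We have $|\Bb V|\le3$ everywhere and $\|w_V\|\le3\sqrt d$. Thus $v=w_h-w_V$ belongs to $3\cW$. For $f=f_v$ we have $\E[e_h\mid s,a]=f-\E[o\mid s,a]$, and so
\[
2\E[fe_h]-D=D-2\E[fo]\ge D/2-2\E o^2 .
\]
Feasibility and \eqref{eq:accurate} give $D/4\le(C_2+C')\rho+2\E o^2\lesssim\rho$. The Bellman error
\[
\Delta_h:=\phi^\top w_h-\Bb\hat V_{h+1}=f-\E[o\mid s,a]
\]
therefore satisfies $\E_\nu\Delta_h^2\lesssim\rho$. It is linear in $\phi$, so $|\E^{\tilde\pi}\Delta_h(s_h,a_h)|\lesssim\sqrt{\kappa_h\rho}$.

\emph{Step 4: regret.} Telescoping along a trajectory of $\tilde\pi$ gives
\[
\frac{J(\tilde\pi)}H-\hat V_1^t(s_1)
=\sum_h\E^{\tilde\pi}\big[\phi(s_h,a_h)^\top w_h^t-\hat V_h^t(s_h)\big]-\sum_h\E^{\tilde\pi}\Delta_h^t(s_h,a_h).
\]
At each state and step, the actor runs exponential weights with gains in $[-3\sqrt d,3\sqrt d]$. By Lemma~\ref{lem:hedge}, the average over $t$ of the bracket is at most $1/\sqrt N\le\sqrt\rho$, for every $(s_h,a_h)$. Average the identity over $t$ and multiply by $H$. The claim follows from $\sum_h\sqrt{\kappa_h}\le H\sqrt\kappa$ and $\kappa\ge1$.
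\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose first that $m<2\Gamma^2$, and put $j=\lceil2\Gamma^2/m\rceil$. If $n<j$, then $N<4\Gamma^2$ and any policy satisfies the bound. Otherwise, cutting the batches keeps at least half the data and leaves $\epsilon$ unchanged. It raises the bound on corrupted sources to $kj\le2\Gamma^2\le k_0$, and we keep the same $\Gamma$. So we may assume $m\ge2\Gamma^2$. Then $g\ge\Gamma^2$, and we work on $\cE$.

\emph{Termination.} By Lemma~\ref{lem:conc}(b),(c), if $C_1$ is large enough then every test satisfies
\[
\langle E^\psi,W^*\rangle=2\Var_G(\psi)-\frac{2C_1}n\hE_G\psi^2\le\tau .
\]
A failed check thus implies $\langle E^\psi,W-W^*\rangle>\tau$. Projection onto $\cP$ does not increase the distance to $W^*$, so each update decreases $\|W-W^*\|_F^2$ by at least $\tau^2/\|E^\psi\|_F^2$. Initially $\|W-W^*\|_F^2\le m^2$, and always $\|E^\psi\|_F\lesssim U^2/m$. There are therefore $O(U^4/\tau^2)=\poly(N,d)$ updates.

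\emph{A passed check bounds the variance.} Let $W$ be the final matrix and $p=x/g$. On the support of $p$, the kernel $Q_{bc}=W_{bc}/(gx_b)$ is a Markov chain. It is reversible with respect to $p$, since $p_bQ_{bc}=W_{bc}/g^2$. Its entries are at most $1/g$, so any two rows are at total variation distance
\[
\sum_c\max\{Q_{bc},Q_{b'c}\}-1\le m/g-1=k/g.
\]
Thus $Q$ contracts the oscillation of every function by a factor $k/g$. In particular, every nonconstant eigenfunction has eigenvalue at most $k/g$. Expanding $b\mapsto\hE_b\psi$ in an orthonormal eigenbasis of $L^2(p)$ gives
\[
\Big(1-\frac kg\Big)\Var_p(\psi)\le\frac1{2g^2}\sum_{b,c}W_{bc}\big(\hE_b\psi-\hE_c\psi\big)^2\le\frac{C_1}n\big(\hE_p\psi^2+\rho_0\big).
\]
The second inequality is the passed check, and it holds for every test of the final run. Note that $1-k/g\ge1-2\epsilon$.

\emph{Faithfulness.} Let $q$ be $p$ conditioned on $G$, and let $\beta=\beta'=p(G)\ge(g-k)/g$. Since $p_b\le1/g$, Lemma~\ref{lem:overlap} applies with $K=C_1/(1-2\epsilon)$ and $1/\beta-1\le\epsilon/(1-2\epsilon)$. We have $\epsilon/n=k/N$ and $\rho_0\le2k_0/N$. So for large $C_3$, the weights $p$ are $\rho$-faithful for all tests of the run, and $\rho\ge\rho_0$. Lemma~\ref{lem:ac} completes the proof.
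\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:regression}]
Use Algorithm~\ref{alg:main} with the tests $\langle u,X\otimes(X,Y)\rangle$, $\|u\|\le81d$, and define $\cW$ from the reported covariates. Replace $\AC$ by a routine that returns any point satisfying the constraint of \eqref{eq:critic} with residual $e=X^\top w-Y$, or $0$ if there is none. The preceding proof shows that the final weights are $\rho$-faithful. Steps 1--3 of Lemma~\ref{lem:ac} apply with $o=0$ and with $w^*$ in place of $w^\pi_h$ and $w_V$. They show that $w^*$ is feasible and that every feasible point has squared error $O(\rho)$.
\end{proof}

\section{Proof of the Honest-Minority Results}

\begin{proof}[\bf Proof of Theorem~\ref{thm:list}]
A violating test has positive variance, so every split produces two nonempty clusters. A run therefore makes fewer than $m$ splits. Accepted clusters are disjoint and have size at least $g/2$, so there are at most $2/\alpha$ of them.

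Fix data on which $\cE$ holds. We show that, with probability at least $1/2$ over the thresholds, some final cluster contains at least $g/2$ members of $G$.

\emph{Sources are rarely moved.} Say that a source is \emph{moved} by a split if it is separated from the median source $b_0$. Its new cluster has at most half the size of the old one. Only clusters of size at least $g/2$ are split, so each source is moved at most $\ell$ times.

Consider a split of $\cC$. Put $S=\cC\cap G$ and $L=\max_by_b-\min_by_b$. Given the past, source $b$ is moved with probability $t_b^2/L$. Define
\[
A=\frac1L\sum_{b\in S}t_b^2,\qquad B=\frac1L\sum_{b\in\cC}t_b^2 .
\]
Summing over all splits of the run, we obtain
\begin{equation}\label{eq:moves}
\E\sum A\le g\ell,\qquad\E\sum B\le m\ell .
\end{equation}

\emph{Honest pairs are rarely separated.} Call a split \emph{relevant} if $|S|\ge g/2$. Then $|S|\ge\Gamma^2$, because $g\ge k_0$. The violated check gives
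\[
LB\ge|\cC|\Var_\cC(\psi)>\frac{\Lambda|\cC|}n\big(\hE_\cC\psi^2+\rho_0\big).
\]
Combining this with Lemma~\ref{lem:conc}(d) and $|S|\le g\le2|\cC|$ yields
\[
\sum_{b,c\in S}(t_b-t_c)^2\lesssim\frac{g\log(2m)}\Lambda\,LB.
\]
Let $Z$ be the number of ordered pairs in $S$ that the split separates. A pair is separated with probability $|y_b-y_c|/L\le|t_b-t_c|(|t_b|+|t_c|)/L$. Also $\sum_{b,c\in S}(|t_b|+|t_c|)^2\le4gLA$. By Cauchy--Schwarz,
\[
\E[Z\mid\text{past}]\lesssim g\sqrt{\frac{\log(2m)}\Lambda}\,\sqrt{AB}.
\]
Sum over the relevant splits, apply Cauchy--Schwarz again, and use \eqref{eq:moves}:
\[
\E\sum_{\rm relevant}Z\lesssim g\sqrt{\frac{\log(2m)}\Lambda}\;\ell\sqrt{gm}=\frac{g^2}{\sqrt{C_4}} .
\]
For large $C_4$, this expectation is at most $g^2/8$.

\emph{A large honest cluster survives.} Start from $S=G$, and whenever $S$ is split, follow its larger part $S'$. As long as $|S|\ge g/2$, the split is relevant and
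\[
Z=2|S'|(|S|-|S'|)\ge\tfrac g2(|S|-|S'|).
\]
If the followed set ever drops below $g/2$, then $\sum_{\rm relevant}Z\ge g^2/4$. By Markov's inequality this has probability at most $1/2$.

Otherwise some final cluster $\cC$ has $|\cC\cap G|\ge g/2$, and it must have been accepted. Apply Lemma~\ref{lem:overlap} with $q$ uniform on $\cC\cap G$, $\beta=\alpha/2$, $\beta'=1/2$ and $K=\Lambda$. Since $\rho_0\le1/n$, the uniform weights on $\cC$ are $\rho$-faithful for all tests of its run. Lemma~\ref{lem:ac} gives \eqref{eq:list}. All repetitions fail with probability at most $\delta/2$, and $\cE$ fails with probability at most $\delta/2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:groups}]
Apply Lemma~\ref{lem:conc} to every group, and also to a fixed subset $G\subseteq G_j$ of size $g$. For a group larger than $g$, parts (a)--(c) still hold with $\rho_0=k_0/(gn)$, and these are the only parts used by Lemmas~\ref{lem:ac} and~\ref{lem:overlap}. All these events hold together with probability at least $1-\delta/2$.

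Every accepted cluster $\cC$ has at least $|\cC|-g/4\ge|\cC|/2$ honest members. Hence some group satisfies $|\cC\cap G_i|\ge|\cC||G_i|/(2m)$. Lemma~\ref{lem:overlap} applies to $G_i$ with $q$ uniform on $\cC\cap G_i$, $\beta=\alpha/2$ and $\beta'=\alpha/4$. So $\cC$ is $\rho$-faithful with respect to that group, and Lemma~\ref{lem:ac} gives $\hat J\le J(\hat\pi)$ for \emph{every} recorded pair.

By the preceding proof applied to $G$, except with probability $\delta/2$ some recorded pair has $\hat J\ge J(\tilde\pi)-CH^2\sqrt{\kappa(\tilde\pi)\rho}$ for all $\tilde\pi$, with $\kappa$ computed under $\nu_j$. The pair with the largest $\hat J$ satisfies both inequalities.
\end{proof}

\section{Technical Lemmas}

Both statements are standard; see \citet{cesa2006}.

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $X_1,\dots,X_j$ be i.i.d.\ with $|X_i|\le U$. For every $t>0$, with probability at least $1-2e^{-t}$,
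\[
\Big|\frac1j\sum_iX_i-\E X_1\Big|\le\sqrt{\frac{2t\,\E X_1^2}j}+\frac{2Ut}j .
\]
\end{lemma}

\begin{lemma}[Exponential weights]\label{lem:hedge}
Let $u_1,\dots,u_T:\cA\to[-B,B]$ be arbitrary. Let $\pi_t(a)\propto\exp(\eta\sum_{i<t}u_i(a))$ with $\eta=\sqrt{2\log|\cA|/(B^2T)}$. Then for every $a\in\cA$,
\[
\frac1T\sum_{t=1}^T\big(u_t(a)-\langle\pi_t,u_t\rangle\big)\le B\sqrt{\frac{2\log|\cA|}T}.
\]
\end{lemma}

\end{document}
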